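# PARSEVAL'S THEOREM FOR THE ERROR OVER QUASI-INCOHERENT DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over an orthonormal basis, the squared error left by a set of atoms is a constant minus one weight per atom. We show that this remains true over a quasi-incoherent dictionary, with small *relative* error, for all sets of at most $m$ atoms at once. If groups of up to $k$ atoms may carry weights, the best possible relative error is $1/T_k(1/\delta)$, where $T_k$ is the Chebyshev polynomial and $\delta$ is the restricted isometry constant. For quasi-incoherent dictionaries and fixed $k$, the weights can be computed in polynomial time. A companion result reduces every constrained sparse approximation problem to one Euclidean projection, with an optimal approximation ratio. Once the Babel function exceeds $\frac12$, no fixed $k$ suffices.

## 1. INTRODUCTION

In sparse approximation, one selects a few vectors from a large collection so that their span passes close to a given signal. The collection is a *dictionary* of *atoms* $\varphi_1,\dots,\varphi_N\in\mathbb R^d$, which we arrange as the columns of a matrix $\Phi$. For a signal $x$, a coefficient vector $b$ and an index set $\Lambda$, write

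$$F(b)=\|x-\Phi b\|^2,\qquad f(\Lambda)=\|x-P_\Lambda x\|^2 .$$

Here $P_\Lambda$ projects onto the span of the atoms in $\Lambda$, and norms are Euclidean. Let $\Sigma_m$ be the set of vectors with at most $m$ nonzero entries.

For an orthonormal basis, Parseval's Theorem gives

$$f(\Lambda)=\|x\|^2-\sum_{i\in\Lambda}|\langle x,\varphi_i\rangle|^2 .$$

One list of numbers thus describes every possible choice of atoms. This is why it is easy to impose costs, require a tree structure, or quantize the coefficients.

Tropp, Gilbert, Muthukrishnan and Strauss [1] proved an approximate Parseval Theorem for redundant dictionaries of unit vectors. Let $G=\Phi^*\Phi$. The *Babel function* $\mu_1(m)$ is the largest absolute sum of at most $m$ off-diagonal entries in a row of $G$. Their lemma says that $\sum_{i\in\Lambda}|\langle x,\varphi_i\rangle|^2$ estimates the captured energy $\|P_\Lambda x\|^2$ with relative error $\mu_1(m)$. For $f(\Lambda)$, this leaves an uncertainty of order $\mu_1(m)\|x\|^2$, which swamps $f(\Lambda)$ whenever the approximation is very good. We therefore ask: *is there a Parseval Theorem for the error itself?*

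Later work on additive surrogates also concerns the captured energy [2, 3]. For the error, guarantees independent of $m$ are known under coherence or restricted isometry conditions [4, 5, 6], and structured constraints can be handled by iterated projection [7, 8]. Each of these methods produces one approximant, rather than a description of $f$. The closest work seems to be that on terminal embeddings. Mahabadi, Makarychev, Makarychev and Razenshteyn [9] showed that a map of distortion $1+\delta$ extends to one more point with distortion $1+O(\sqrt\delta)$, and that the square root is necessary; see also [10].

This article answers the question affirmatively and finds the optimal accuracy at every order of interaction. Three ideas are borrowed. We construct the weights by duality, as is customary for extension theorems [9]. Our main lemma adapts the method that bounds the conductivity of a composite material through its correlation functions [11, 12]. The algorithm uses a moment relaxation [13].

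## 2. EXPANSIONS AND ANALYSIS

### 2.1. Overall results

For a quasi-incoherent dictionary, the answer is as follows.

**Theorem 1** *Suppose that the atoms are unit vectors and $\mu_1(m)<\frac12$. Every signal has real weights $W,w_1,\dots,w_N$ such that, whenever $|\Lambda|\le m$,*

$$\frac{W-\sum_{i\in\Lambda}w_i}{1+2\mu_1(m)}\le\|x-P_\Lambda x\|^2\le\frac{W-\sum_{i\in\Lambda}w_i}{1-2\mu_1(m)} .$$

The general statement does not require unit atoms. It assumes only that, for some $0<\delta<1$,

$$(1-\delta)\|h\|^2\le\|\Phi h\|^2\le(1+\delta)\|h\|^2\qquad(h\in\Sigma_{2m}).\tag{1}$$

For unit atoms, Geršgorin's Theorem gives (1) whenever $\mu_1(2m-1)\le\delta$. Note that $\mu_1(2m-1)\le2\mu_1(m)$.

An *expansion of order $k$* is a function

$$\pi(\Lambda)=\sum_{S\subseteq\Lambda,\ |S|\le k}w_S .$$

Equivalently, it is a multilinear polynomial of degree at most $k$ in the indicator vector $z$ of $\Lambda$. Put $\varepsilon_k=1/T_k(1/\delta)$.

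**Theorem 2** *Assume (1). For every signal and every $k\ge1$, there is an expansion $\pi$ of order $k$ such that*

$$(1-\varepsilon_k)f(\Lambda)\le\pi(\Lambda)\le(1+\varepsilon_k)f(\Lambda)\qquad(|\Lambda|\le m).\tag{2}$$

*For each $k$ and $\delta$, no smaller constant is valid for all $m$, even among linearly independent dictionaries.*

In the worst case, then, redundancy costs nothing. Since $\varepsilon_1=\delta$, Theorem 1 is a special case. Weights on pairs give $\varepsilon_2=\delta^2/(2-\delta^2)$, and $\varepsilon_k$ decays geometrically for every $\delta<1$.

There is also a version in which the coefficients are prescribed.

**Theorem 3** *Assume (1). Every signal has coordinates $c\in\mathbb R^N$ and an offset $\theta\in\mathbb R$ such that $q(b)=\|b-c\|^2+\theta$ satisfies*

$$(1-\delta)\,q(b)\le\|x-\Phi b\|^2\le(1+\delta)\,q(b)\qquad(b\in\Sigma_m).\tag{3}$$

The constants are those of (1). We avoid the square root in [9] by allowing $\theta$ to be negative. The obvious construction would expand $F$ about an optimal approximant and replace $G$ by the identity in the quadratic term. The triangle inequality then bounds the relative error by $4\delta/(1-\delta)$, which is useful only for $\delta<\frac15$.

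**Theorem 4** *Fix $k$. Suppose that the atoms are unit vectors, $\mu_1(2m-1)\le\delta<1$, and the data $G$, $\Phi^*x$, $\|x\|^2$, $\delta$ are rational. Given $0<\eta<1$, one can compute $\pi$, $c$ and $\theta$ for which each inequality in (2) and (3) holds up to a factor $1+\eta$. The time is polynomial in the input length and $\log(1/\eta)$.*

**Corollary 5** *Let $c$ be as in Theorem 3. For every nonempty closed set $\mathcal C\subseteq\Sigma_m$, a point $\hat b\in\mathcal C$ nearest to $c$ satisfies*

$$\|x-\Phi\hat b\|^2\le\frac{1+\delta}{1-\delta}\,\min_{b\in\mathcal C}\|x-\Phi b\|^2 .$$

*No algorithm that accesses $\mathcal C$ through $e^{o(m)}$ nearest-point queries guarantees a smaller constant, even for unit atoms with $\mu_1(2m-1)=\delta$.*

The same $c$ serves every $\mathcal C$. One may therefore delete atoms, lower the number of terms, or change the quantizer without recomputing it. For $\mathcal C=\Sigma_m$ and $\mu_1(m)<\frac12$, keeping the $m$ largest entries of $c$ gives the squared-error ratio

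$$1+\frac{4\mu_1(m)}{1-2\mu_1(m)},\qquad\text{compared with}\qquad1+\frac{2m\,\mu_1(m)}{(1-2\mu_1(m))^2}\quad\text{in [1].}$$

The lemma of [1] on captured energy holds whenever $\mu_1(m)<1$. For the error, the threshold is $\frac12$, and higher orders do not move it.

**Theorem 6** *Let $m\ge s\ge2$. There is a dictionary of unit atoms with all off-diagonal $|G_{ij}|=1/(2s-1)$, and a signal, for which no expansion of order $k\le\max\{1,m-s\}$ lies between two positive multiples of $f$ on the sets of size at most $m$.*

Taking $s=m$ shows that order one fails when $\mu_1(2m-1)=1$. For any fixed $\beta>\frac12$, there are dictionaries with $\mu_1(m)\le\beta$ that require order $(1-\frac1{2\beta})m-O(1)$.

Finally, the weights must depend on the signal in a different way from the classical ones.

**Proposition 7** *Suppose that $k<m$ and that the dictionary spans $\mathbb R^d$ after any $k$ atoms are removed. No expansion of order $k$ whose weights are quadratic forms in $x$ has relative error below one for all $x$ and all $|\Lambda|\le m$.*

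For $k=1$, this applies to every union of two orthonormal bases.

### 2.2. Two Structural Lemmas

By duality, Theorem 2 asserts that two random sets with the same $k$-wise inclusion probabilities leave nearly the same expected error. We prove this for a class of generalized expectations, which the algorithm will also use.

Consider functions of pairs $(z,b)\in\{0,1\}^N\times\mathbb R^N$ such that $b_i=0$ whenever $z_i=0$. Write $z_S=\prod_{i\in S}z_i$. Let $\mathcal W_r$ be the span of the functions $z_S$ and $z_Sb_i$ with $|S|\le r$ and $i\in S$. Thus $z_j\mathcal W_r\subseteq\mathcal W_{r+1}$.

A *mean* is a linear functional $L$, defined on the span of products of two elements of $\mathcal W_{k+1}$, with $L1=1$ and $L\omega^2\ge0$ for all $\omega\in\mathcal W_{k+1}$. We use two convex sets of means.

- $\mathcal K_0$ consists of the expectations under finitely supported distributions on pairs with $\sum_jz_j\le m$.
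- $\mathcal K_1\supseteq\mathcal K_0$ consists of the means with $L[(m-\sum_jz_j)\,\omega^2]\ge0$ for all $\omega\in\mathcal W_k$.

A *field* is a vector $v\in\mathcal W_k^N$ with $z_iv_i=v_i$ for each $i$. In other words, it assigns coefficients to the selected atoms. The vector $b$ is a field. A field is *plain* if it depends on $z$ alone. With $\tilde v=v-Lv$, we have

$$LF(v)=F(Lv)+L\|\Phi\tilde v\|^2.\tag{4}$$

Call $L$ *balanced* if every field satisfies

$$(1-\delta)\,L\|\tilde v\|^2\le L\|\Phi\tilde v\|^2\le(1+\delta)\,L\|\tilde v\|^2 .$$

**Lemma 8** *Under (1), every mean in $\mathcal K_0$ is balanced. If the atoms are unit vectors and $\mu_1(2m-1)\le\delta$, every mean in $\mathcal K_1$ is balanced.*

*Proof.* Take a second copy $(z',b')$ of the variables. Put $M=L\otimes L$ and $h=v-v'$. Then $M[h_ih_j]=2L[\tilde v_i\tilde v_j]$, so we must show that

$$\big|M[\|\Phi h\|^2-\|h\|^2]\big|\le\delta\,M\|h\|^2 .$$

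For $L\in\mathcal K_0$, the random vector $h$ lies in $\Sigma_{2m}$, and (1) applies.

Now let $L\in\mathcal K_1$. Tensor products of positive semidefinite forms are positive semidefinite. Hence $M$ is nonnegative on squares of elements of $\mathcal W_{k+1}\otimes\mathcal W_{k+1}$, and

$$M\Big[\Big(2m-\sum_j(z_j+z_j')\Big)h_i^2\Big]\ge0 .$$

Let $t_j=z_j+z_j'-z_jz_j'$, so that $t_j^2=t_j$ and $t_ih_i=h_i$. Put $H_{ij}=M[t_jh_i^2]$, and note that $H_{ii}=Mh_i^2$. The functions $t_jh_i^2$, $(1-t_j)h_i^2$ and $z_jz_j'h_i^2$ are all squares of the permitted kind. Therefore

$$0\le H_{ij}\le H_{ii},\qquad\sum_{j\ne i}H_{ij}\le(2m-1)H_{ii}.$$

Expanding $M(t_jh_i\pm t_ih_j)^2\ge0$ gives $2|M[h_ih_j]|\le H_{ij}+H_{ji}$. Consequently,

$$\Big|\sum_{i\ne j}G_{ij}M[h_ih_j]\Big|\le\sum_i\sum_{j\ne i}|G_{ij}|H_{ij}\le\mu_1(2m-1)\sum_iH_{ii}.\qquad\square$$

**Lemma 9 (Comparison)** *Let $L$ and $L'$ be balanced means with $Lz_S=L'z_S$ whenever $|S|\le k$. There is a plain field $v$ such that*

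$$(1-\varepsilon_k)\,L'F(v)\le(1+\varepsilon_k)\,LF(b).$$

*Proof.* Put $a=Lb$ and $p_i=Lz_i$. If $p_i=0$, the Cauchy–Schwarz inequality gives $L[z_i\omega]=0$ for all $\omega\in\mathcal W_k$. In particular $a_i=0$, and below we read $0/0$ as zero. Define

$$u_i=a_iz_i/p_i-a_i .$$

Then $a+u$ is a plain field with mean $a$ under both $L$ and $L'$.

Give $\mathcal W_k^N$ the inner product $\langle g,g'\rangle=L\sum_ig_ig_i'$, and factor out null vectors. The number $\langle u,u\rangle$ is the same for both means. If it vanishes, then $v=a+u$ satisfies $L'F(v)=F(a)\le LF(b)$ by (4). Assume that it is positive.

Let $\mathcal N$ be the space of fields with mean zero. For $n\in\mathcal N$, we have $L[u_in_i]=(a_i/p_i-a_i)Ln_i=0$, so $u\perp\mathcal N$. Every element of $\mathcal M=\mathbb Ru\oplus\mathcal N$ has the form $\tilde v$ for some field $v$. Let $A$ be the compression to $\mathcal M$ of multiplication by the matrix $G-I$. It is self-adjoint, and its spectrum lies in $[-\delta,\delta]$ because $L$ is balanced.

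The set $u+\mathcal N$ is the hyperplane $\{g\in\mathcal M:\langle g,u\rangle=\langle u,u\rangle\}$. Minimizing the form of $I+A$ on it gives

$$V:=\min_{n\in\mathcal N}L\|\Phi(u+n)\|^2=\frac{\langle u,u\rangle^2}{X},\qquad X=\langle u,(I+A)^{-1}u\rangle .$$

Since $b-a\in u+\mathcal N$, identity (4) yields $LF(b)\ge F(a)+V$.

Repeat this construction with $L'$, keeping the same $a$ and $u$ but admitting only plain fields. We obtain $A'$, $X'$, $V'$ and a plain field $v$ with $L'F(v)=F(a)+V'$. It remains to compare $X$ with $X'$.

Let $g$ be a vector of polynomials in $z$ of degree at most $k-1$. Its projection onto $\mathcal M$ has entries

$$\frac{\langle g,u\rangle}{\langle u,u\rangle}\,u_i+z_i\Big(g_i-\frac{L[z_ig_i]}{p_i}\Big).\tag{5}$$

Indeed, the second term is a plain field of mean zero. It has the same inner product as $g$ with each $n\in\mathcal N$, because $z_in_i=n_i$ and $Ln_i=0$.

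Formula (5) is valid in both constructions. It raises the degree by at most one, and it uses only the moments $Lz_S$ with $|S|\le k$. By induction, $A^ju$ and $(A')^ju$ are represented by the same polynomial vector, of degree at most $j+1$, for $0\le j\le k-1$. Moreover,

$$\langle u,A^ju\rangle=\langle u,(G-I)A^{j-1}u\rangle\qquad(1\le j\le k-1),$$

and the right side is the mean of a polynomial in $z$ of degree at most $k$. Hence $\langle u,\rho(A)u\rangle$ has the same value in both constructions for every polynomial $\rho$ of degree below $k$.

Choose $\rho$ so that

$$1-(1+t)\rho(t)=T_k(t/\delta)/T_k(-1/\delta).$$

The right side equals one at $t=-1$, so $\rho$ is a polynomial of degree $k-1$. On $[-\delta,\delta]$, it lies between $(1-\varepsilon_k)/(1+t)$ and $(1+\varepsilon_k)/(1+t)$. The spectral theorem gives

$$(1-\varepsilon_k)X\le\langle u,\rho(A)u\rangle\le(1+\varepsilon_k)X'.$$

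Thus $(1-\varepsilon_k)V'\le(1+\varepsilon_k)V$. Since $F(a)\ge0$, the lemma follows. $\square$

### 2.3. Analysis of the expansions

We use the sandwich form of Fenchel duality [14, Theorem 31.1]. If a finite concave function lies below a finite convex function on a convex subset of $\mathbb R^n$, then an affine function lies between them.

Suppose that $y$ is an affine map from a convex set $\mathcal K$ to $\mathbb R^n$. Let $U$ be convex and $D$ concave, both finite on $\mathcal K$, with $D(L')\le U(L)$ whenever $y(L')=y(L)$. Apply the sandwich theorem to the supremum of $D$ and the infimum of $U$ over the fibers of $y$. The result is an affine $\ell$ with $D\le\ell\circ y\le U$ on $\mathcal K$.

In the next two proofs, $\mathcal K=\mathcal K_0$. Under the hypotheses of Theorem 4, Lemma 8 permits $\mathcal K=\mathcal K_1$ as well.

*Proof of Theorem 2.* Let $y(L)=(Lz_S)_{|S|\le k}$. Lemma 9 and the sandwich theorem give an expansion $\pi$ of order $k$ with

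$$(1-\varepsilon_k)\inf_{v\text{ plain}}LF(v)\le L\pi\le(1+\varepsilon_k)\,LF(b)\qquad(L\in\mathcal K).\tag{6}$$

Take $L$ to be evaluation at the indicator of $\Lambda$ and its least-squares coefficients. Then $LF(b)=f(\Lambda)$, and $LF(v)\ge f(\Lambda)$ for every field. This proves (2).

For sharpness, take $m$ atoms with Gram matrix $G=(1+\delta)I-2\delta J/m$, where $J$ is the all-ones matrix. Its eigenvalues are $1\pm\delta$. With $\kappa=(1+\delta)/(1-\delta)$,

$$G^{-1}=\frac{I+(\kappa-1)J/m}{1+\delta}.$$

Let $x=\sum_i\varphi_i$. If the complement $\Gamma$ of $\Lambda$ has $j$ elements, the Schur complement formula gives

$$f(\Lambda)=\mathbf 1^*\big((G^{-1})_{\Gamma\Gamma}\big)^{-1}\mathbf 1=\frac{(1+\delta)\,j}{t},\qquad t=1+(\kappa-1)\frac jm .$$

Suppose that relative error $\varepsilon$ is attainable for every $m$. Averaging over permutations makes $\pi$ a polynomial in $j$ of degree at most $k$, and it vanishes at $j=0$. Then $1-\pi/f$ is a polynomial in $t$ of degree at most $k$ that equals one at $t=0$. Its modulus is at most $\varepsilon$ at $m$ equally spaced points of $(1,\kappa]$.

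Interpolation at $k+1$ well-separated nodes bounds its coefficients uniformly in $m$. A subsequence therefore converges to a polynomial that equals one at zero and is bounded by $\varepsilon$ on $[1,\kappa]$. Chebyshev's extremal theorem gives $\varepsilon\ge1/T_k(\frac{\kappa+1}{\kappa-1})=\varepsilon_k$. $\square$

*Proof of Theorem 3.* Take $k=1$ and $y(L)=Lb$. Put $g_\pm(b)=F(b)/(1\mp\delta)-\|b\|^2$. If two balanced means satisfy $Lb=L'b=a$, then (4) gives

$$L'g_-\le g_-(a)\le g_+(a)\le Lg_+ .$$

Hence some affine $\ell$ satisfies $Lg_-\le\ell(Lb)\le Lg_+$ on $\mathcal K$. The function $q(b)=\|b\|^2+\ell(b)$ has the required form, and

$$\frac{LF(b)}{1+\delta}\le Lq\le\frac{LF(b)}{1-\delta}\qquad(L\in\mathcal K).\tag{7}$$

Point evaluations give (3). $\square$

*Proof of Corollary 5.* The point $\hat b$ minimizes $q$ on $\mathcal C$, so the upper bound follows from (3).

For the lower bound, let $m=2n$. Take $n$ mutually orthogonal pairs of unit atoms, with inner product $\delta$ inside each pair, and let $x=0$. The eigenvalues $1\pm\delta$ of $G$ each have multiplicity $n$. Write $b_-$ for the component of $b$ in the lower eigenspace. Fix $0<\gamma<1$ and put

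$$\mathcal C_0=\{b:\|b\|=1,\ \|b_-\|^2\le\gamma\},\qquad\mathcal C=\mathcal C_0\cup\{\zeta\},$$

where $\zeta$ is a uniformly random unit vector in the lower eigenspace.

Let the oracle answer a query $y$ from $\mathcal C_0$ unless $\zeta$ is strictly closer. That event requires $\langle y_-,\zeta\rangle>\sqrt\gamma\,\|y_-\|$, which has probability at most $e^{-\gamma n/2}$ by the spherical cap bound [15, Lemma 2.2]. With probability $1-o(1)$, an algorithm making $e^{o(m)}$ queries therefore behaves as it does on $\mathcal C_0$ and does not output $\zeta$. But $F\ge1+\delta-2\gamma\delta$ on $\mathcal C_0$, while $F(\zeta)=1-\delta$. Finally, $\gamma$ is arbitrary. $\square$

The remaining arguments use a consequence of Möbius inversion. If a multilinear polynomial vanishes at every Boolean point with at most $r$ ones, then all its coefficients of degree at most $r$ vanish.

*Proof of Theorem 6.* We use a many-block version of the familiar example of nonunique representation (compare [4]). Let $\mu=1/(2s-1)$ and let $x$ be a unit vector. Choose $m+1$ subspaces of dimension $s-1$, orthogonal to $x$ and to one another. In each, take a regular simplex of $s$ unit vectors $\psi_i$, which we call a block. Set

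$$\varphi_i=\sqrt\mu\,x+\sqrt{1-\mu}\,\psi_i .$$

Distinct atoms have inner product $-\mu$ within a block and $\mu$ across blocks. The only linear relation within a simplex is that its vertices sum to zero. Hence $f(\Lambda)=0$ exactly when $\Lambda$ contains a whole block.

Suppose that $\pi$ lies between positive multiples of $f$ and has order $k\le m-s$. Set the variables of one block equal to one. The resulting polynomial vanishes whenever at most $m-s$ other variables equal one, so it vanishes identically. When $\pi$ is written in the variables $1-z_i$, each monomial must therefore contain a variable from that block. This holds for all $m+1>k$ blocks, so $\pi=0$. That contradicts $f(\emptyset)=1$.

For $k=1$, exchange one atom between two blocks. The values of $\pi$ on the two new sets sum to zero, although $f$ is positive on both. $\square$

*Proof of Proposition 7.* Write the expansion as $x^*Q(z)x$, where $Q$ is a symmetric matrix polynomial of degree at most $k$. When $z$ has at most $m$ ones, $Q(z)$ is positive semidefinite and annihilates each selected atom. Thus $z_iQ(z)\varphi_i=0$ at all such points. This polynomial has degree at most $k+1\le m$, so it vanishes on the whole Boolean cube.

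The spanning hypothesis now gives $Q(z)=0$ whenever $z$ has at most $k$ zeros. Möbius inversion in the variables $1-z_i$ gives $Q=0$, which contradicts $f(\emptyset)=\|x\|^2$. $\square$

### 2.4. Implementation

Conditions (2) and (3) involve exponentially many supports. We enforce instead the stronger conditions (6) and (7) on $\mathcal K_1$, which has a semidefinite description of polynomial size.

*Proof of Theorem 4.* Scale so that $\|x\|\le1$. Call a positive number *moderate* if its logarithm is bounded in absolute value by a polynomial in the input length and $\log(1/\eta)$. Each value of $f$ is a ratio of Gram determinants, so its nonzero values exceed a moderate number $\tau$.

We use the ellipsoid method in the following form [16, Theorem 4.3.13]. Suppose that a convex body has a polynomial-time membership test, a known interior point, and moderate inner and outer radii about that point. Then a convex function with moderate Lipschitz constant, computable to any moderate accuracy in polynomial time, can be minimized over the body to any moderate accuracy in polynomial time.

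*Additive accuracy.* First suppose that $m>k+1$. Solutions of (6) and (7) on $\mathcal K_1$ exist by Section 2.3. Their coefficients are bounded by a moderate number $B$. For $\pi$, this follows from (2) and Möbius inversion. For $q$, evaluate (3) at zero and at the coordinate vectors $e_i$.

Choose a moderate $R$ much larger than $NB^2$ and $1/(1-\delta)$, and let

$$\mathcal K_R=\{L\in\mathcal K_1:L\|b\|^2\le R\}.$$

The largest violation of (6), or of (7), over $\mathcal K_R$ is a convex function of the unknown coefficients. To evaluate it, we maximize linear functions over $\mathcal K_R$ and over

$$\{(L,t):L\in\mathcal K_R,\ -2\le t\le LF(v)\text{ for all plain }v\}.$$

The last condition says that a quadratic polynomial in the coefficients of $v$ is nonnegative. Membership in either set thus reduces to testing rational matrices of polynomial size for positive semidefiniteness.

Both sets have moderate outer radius. Indeed, $0\le Lz_S\le1$ and $0\le L[z_Sb_i^2]\le Lb_i^2\le R$ for the monomials spanning $\mathcal W_{k+1}$. The Cauchy–Schwarz inequality bounds the other moments, and $t\le F(0)\le1$.

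For an interior point, let $L_0$ be the uniform average over pairs with $\sum_jz_j\le k+1$ and $b\in\{0\}\cup\{e_i:z_i=1\}$. By Möbius inversion, no nonzero element of $\mathcal W_{k+1}$ vanishes at all these pairs. Since $m>k+1$, both quadratic forms defining $\mathcal K_1$ are positive definite at $L_0$. Their matrices are rational of polynomial length, so their least eigenvalues are moderate. The two sets therefore contain balls of moderate radius about $L_0$ and $(L_0,-1)$, within the hyperplane $L1=1$.

We can now minimize the violation over the box of coefficients bounded by $B$, making it smaller than any prescribed moderate $\xi$. Point evaluations give (2) with additive error $\xi$, because least-squares coefficients satisfy $\|b\|^2\le1/(1-\delta)$. They also give

$$\frac{F(b)}{1+\delta}-\xi\le q(b)\le\frac{F(b)}{1-\delta}+\xi\qquad(b\in\Sigma_m,\ \|b\|^2\le R).\tag{8}$$

If $m\le k+1$, there are only polynomially many supports, and (2) is a linear program. On each support, the violations in (8) are concave quadratics in $b$. We maximize them directly and obtain (8) as before.

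*Relative accuracy.* Take $\xi$ much smaller than $\eta\tau(1-\delta)$. Let $\hat b$ retain the $m$ entries of $c$ that are largest in magnitude. If $x=\Phi b^\circ$ for some $b^\circ\in\Sigma_m$, then

$$F(\hat b)\le2(q(\hat b)+\xi)\le2(q(b^\circ)+\xi)\le4\xi<\tau .$$

One least-squares fit on the support of $\hat b$ therefore decides whether such a $b^\circ$ exists, and finds it if so.

If it does not exist, then $F\ge\tau$ on $\Sigma_m$, and the additive errors are absorbed in the factor $1+\eta$. For $\|b\|^2>R$, the ratios $q(b)/\|b\|^2$ and $F(b)/\|\Phi b\|^2$ lie within $\eta/4$ of one, provided that the moderate number $R$ is large enough. In that range, (1) gives the conclusion.

If $b^\circ$ exists, output $c=b^\circ$ and $\theta=0$, which satisfy (3) exactly. By (1), the zeros of $f$ are the sets containing the support $S^\circ$ of $b^\circ$. An expansion vanishes on them exactly when, after substituting $z_i=1$ for $i\in S^\circ$, its coefficients of degree at most $m-|S^\circ|$ vanish. These are polynomially many linear equations, and every solution of (6) satisfies them. Repeat the minimization inside this subspace. The error is then zero where $f=0$, and it is absorbed everywhere else. $\square$

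This algorithm is much slower than the greedy pursuit of [1], and we do not know whether a greedy method attains the same constants. Theorem 2 is sharp in terms of (1), and Corollary 5 is sharp in terms of $\mu_1(2m-1)$. The best constant in Theorem 1, as a function of $\mu_1(m)$ alone, remains open.
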